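# Bounded Regret for Active Reconstruction by Counting Pixels

Claude

*Autonomous unpublished manuscript*

## Abstract

Few methods for view planning come with performance guarantees, so it matters what the existing guarantees rest on. The main theorem of Yang (2025) bounds the cumulative regret of three Next Best View algorithms by $\mathcal O(T^{7/12}\log(T)^{11/12})$ with probability at least $1-\delta$. Its proof combines submodularity, confidence bounds, information gain and the spectrum of a periodic Matérn kernel.

We derive the theorem in a few lines by counting pixels. Under the same assumptions, the regret is bounded by a constant, deterministically and for every algorithm. A constant bound still holds with high probability if the size restriction on the object is dropped. We also examine the individual regret, through which the original proof passes.

## 1 Introduction

In *active reconstruction*, a camera measures an unknown object from poses chosen one at a time. Choosing the next pose from the measurements made so far is the *Next Best View (NBV) problem*.

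Yang (2025) models a planar object by a Gaussian process and scores a set of poses by the number of surface points it observes. The *cumulative regret* $R(T)$ is the amount by which the first $T$ poses fall short of a $(1-1/e)$-fraction of the best score attainable with $T$ poses. The main result, Theorem 6.1 in its variants (U), (CS) and (CS-U), is a sublinear bound on $R(T)$.

Our proof rests on one observation. A pixel holds at most one surface point, and each point is scored only once during the whole run. The benchmark therefore never exceeds the number of pixels in a box around the object, and neither does the regret. This proves the theorem with a stronger conclusion and without auxiliary results. It also shows that the theorem does not distinguish good algorithms from bad ones.

**Structure of the Paper.** Section 2 gives background and Section 3 discusses related work. Section 4 defines the setting and states the original theorem. Section 5 presents our results and Section 6 concludes. Proofs are collected in Appendix A. The proof of the main theorem is Appendix A.1, which needs only the definitions in Section 4.

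## 2 Background

This section records facts about the Gaussian process model. They are used only for the supplementary results in Sections 5.2 and 5.3.

Let $k$ be the $2\pi$-periodic summation of the Matérn kernel with smoothness $\nu=5/2$ and length scale $l$, normalized to $k(0)=1$. Its Fourier series is (Borovitskiy et al., 2020, Sections 3 and 4)

$$k(r)=\sum_{j\in\mathbb Z}\lambda_j\cos(jr),\qquad \lambda_j=c\,(5/l^2+j^2)^{-3},\quad c>0.$$

For a constant mean $m>0$, we can thus realize $f\sim\mathcal{GP}(m,k)$ as

$$f(\varphi)=m+\sum_{j\in\mathbb Z}\sqrt{\lambda_j}\,\big(\xi_j\cos(j\varphi)+\eta_j\sin(j\varphi)\big) \tag{2.1}$$

with independent standard normal $\xi_j,\eta_j$. Since $\sum_j(1+|j|)\sqrt{\lambda_j}<\infty$, this series and its derivative almost surely converge uniformly, so $f$ is continuously differentiable. Put $s^2=\sum_j j^2\lambda_j$. Then

$$f(\varphi)\sim\mathcal N(m,1),\qquad f'(\varphi)\sim\mathcal N(0,s^2),\qquad \mathbb E\big[(f(\varphi)-f(\psi))^2\big]\le s^2|\varphi-\psi|^2, \tag{2.2}$$

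where the inequality follows from $2(1-\cos x)\le x^2$.

Measurements of $f$ carry independent $\mathcal N(0,\sigma_\varepsilon^2)$ noise. We write $\mu_t$ and $\sigma_t^2$ for the mean and variance computed by Gaussian process regression after $t$ rounds. With the measurement angles regarded as fixed, $\sigma_t(\varphi)^2$ is the least mean squared error of an affine estimate of $f(\varphi)$ from the measurements.

## 3 Related Work

### 3.1 Active Reconstruction

The NBV problem goes back to Connolly (1985). Zhu, Sellán and Terenin (2026) give a recent Bayesian treatment. The closest work to ours is Yang (2025), from which we take the model and all notions of regret. That work notes that the set of surface points is finite (Section 4.2.3) and that one view contains boundedly many of them (Section 6.6), but does not deduce that $R(T)$ is bounded. We know of no other proof of its main theorem.

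In Section 5.2 we bound the number of pixels on a curve by its length. This is a classical device in image processing, used for example by Hunter and Steiglitz (1979).

### 3.2 Gaussian Process Optimization

The original proof adapts the greedy analysis of Nemhauser, Wolsey and Fisher (1978), following Chen, Krause and Karbasi (2017) and Prajapat et al. (2022). It then applies the confidence bounds of Srinivas et al. (2012) and the information gain bound of Vakili, Khezeli and Picheny (2021).

For Srinivas et al. and Prajapat et al., the benchmark earns its reward anew in every round, so bounded rewards yield only a linear regret bound. Here the reward is earned once. This is why our argument works here and does not extend to those settings.

In Section 5.3 we bound a posterior variance using only nearby measurements. This idea appears in Kandasamy et al. (2016) and in Lederer, Umlauft and Hirche (2019).

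## 4 Problem Formulation

This section recalls the setting of Yang (2025, Chapters 4 to 6).

### 4.1 Object and Camera

The object surface is the curve $\Gamma(\varphi)=f(\varphi)(\cos\varphi,\sin\varphi)$, $\varphi\in[0,2\pi]$. Two standing assumptions concern $f$, and we keep their original labels.

- **(S4)** The object has bounded size: $0\le d_{min}\le f(\varphi)\le d_{max}$ for all $\varphi$.
- **(S5)** The function $f$ is sampled from $\mathcal{GP}(m,k)$, where $m=(d_{min}+d_{max})/2$.

The plane is partitioned into a grid of $h\times h$ pixels. The set $\mathcal S$ of *surface points* consists of exactly one point of the curve from each pixel that the curve meets. We write $N=|\mathcal S|$.

A pose $\theta\in\mathcal C=[0,2\pi]$ places the camera at $d_{cam}(\cos\theta,\sin\theta)$, facing the origin, with $d_{cam}>d_{max}$. The camera observes a set $o(\theta)\subseteq\mathcal S$ and measures $f$ at the angles of these points. A point is observed if it lies within distance $d_{DOF}$, inside the viewing cone of opening angle $\alpha_{FOV}$, and the ray to it crosses no pixel of another surface point.

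### 4.2 Regret

For $\Theta\subseteq\mathcal C$, let $o(\Theta)=\bigcup_{\theta\in\Theta}o(\theta)$. The *utility* and *marginal utility* are

$$F(\Theta)=|o(\Theta)|,\qquad F(\theta\mid\Theta)=|o(\theta)\setminus o(\Theta)|.$$

Let $\Theta_T^\star$ maximize $F$ among sets of at most $T$ poses, and let $\theta_{1:T}$ be the first $T$ poses of an algorithm. The *cumulative* and *simple regret* are

$$R(T)=\Big(1-\frac1e\Big)F(\Theta_T^\star)-F(\theta_{1:T}),\qquad r(t)=R(t)-R(t-1). \tag{4.1}$$

### 4.3 Algorithms and Original Theorem

The algorithms use the confidence bounds

$$u_t,\;l_t=\mu_{t-1}\pm\big(\beta_t^{1/2}\sigma_{t-1}+t^{-2}\big),\qquad \beta_t=\beta_1+8\log t,$$

where $\beta_1>0$ depends on the kernel and on a failure probability $\delta$. Each pose has a window of angles around it, whose width $|\Phi|$ is fixed by the camera. Put $U_t=\frac{|\Phi|}{2h^2}(u_t^2-l_t^2)$. In round $t$,

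- $\mathcal A^{(U)}$ maximizes $U_t$;
- $\mathcal A^{(CS)}$ maximizes the average of $U_t$ over a grid in the window;
- $\mathcal A^{(CS\text{-}U)}$ maximizes $U_t$ within the window selected by $\mathcal A^{(CS)}$.

**Theorem 4.1** (Sublinear Regret; Yang, 2025, Theorem 6.1). *In this setting, with $\nu=5/2$ and $\delta\in(0,1)$, each of $\mathcal A^{(U)}$, $\mathcal A^{(CS)}$ and $\mathcal A^{(CS\text{-}U)}$ satisfies*

$$R(T)\le\mathcal O\Big(T^{\frac{2\nu+2}{4\nu+2}}\log(T)^{\frac{4\nu+1}{4\nu+2}}\Big)$$

*with probability at least $1-\delta$.*

As in the original, $T\to\infty$ while $\delta$ and the model parameters, including $h$ and $d_{max}$, are fixed.

## 5 Theoretical Analysis

Section 5.1 establishes Theorem 4.1. Section 5.2 removes the size assumption, and Section 5.3 treats the individual regret.

### 5.1 Bounded Regret

**Theorem 5.1** (Bounded Regret). *Assume (S4). For every sequence of poses and every $T\ge1$,*

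$$R(T)\le\Big(1-\frac1e\Big)N\le\Big(1-\frac1e\Big)\Big(\frac{2d_{max}}h+2\Big)^2.$$

*In particular, Theorem 4.1 holds.*

*Proof.* Appendix A.1.

The kernel, the noise and the decision rule play no role. The bound therefore also covers the algorithm $\mathcal A^{(UP)}$, which maximizes $u_t-l_t$, and the smoothness values $\nu=1/2$ and $\nu=3/2$. The original analysis leaves these cases out.

**Remark 5.1.** Theorem 4.1 does not specify its constant, but the explicit bound behind it (Yang, 2025, Lemma 6.4) also scales as $h^{-2}$. It involves a maximum information gain $\gamma_T\ge\gamma_1=\frac12\log(1+\sigma_\varepsilon^{-2})$ and is therefore at least

$$\frac{d_{max}|\Phi|}{h^2}\sqrt{6T\beta_T}.$$

The original experiments have $h=0.1$, $d_{max}=8$ and $|\Phi|>2.8$. For this geometry the expression exceeds $18{,}000$ for all $T\ge2$, while our constant is below $16{,}600$.

The original work uses sublinear regret to obtain, for each $\varepsilon>0$, one round with $r(t)<\varepsilon$. It does not obtain this for all late rounds (Yang, 2025, Theorem 4.1 and Remark 4.4). Counting gives the stronger statement.

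**Corollary 5.1** (Convergence to Near-Optimality). *For every sequence of poses, $r(t)\le0$ for all $t>N$.*

*Proof.* Appendix A.2.

### 5.2 Objects of Unbounded Size

A Gaussian sample violates (S4) with positive probability. Theorem 5.1 applies when (S4) is enforced, for instance by conditioning. One may instead read Theorem 4.1 as a statement about the unconditioned process. The next result covers that reading and improves the dependence on $h$.

**Theorem 5.2** (Bounded Regret without Size Restriction). *Assume (S5) but not (S4), and let the sets $o(\theta)\subseteq\mathcal S$ be arbitrary. With probability at least $1-\delta$, simultaneously for all sequences of poses and all $T\ge1$,*

$$R(T)\le N\le4+\frac{8\pi}h\Big(m+2(1+s)\sqrt{\log(2/\delta)}\Big).$$

*Proof.* Appendix A.3.

### 5.3 Individual Regret

The original proof bounds $R(T)$ through the larger *individual regret*

$$R_{ind}(T)=\sum_{t=1}^T\big(G_t-F(\theta_t\mid\theta_{1:t-1})\big),\qquad G_t=\max_{\theta\in\mathcal C}F(\theta\mid\theta_{1:t-1}).$$

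This quantity does not appear in Theorem 4.1, but one may ask what is lost by avoiding it. For all three algorithms, the original argument relies on two properties of a maximizer $\psi_t$ of $U_t$, with $B=2d_{max}|\Phi|/h^2$.

- **(A1)** The data of round $t$ contain a measurement at $\psi_t$, with its own noise term.
- **(A2)** $G_t\le B\big(\beta_t^{1/2}\sigma_{t-1}(\psi_t)+t^{-2}\big)$.

Property (A1) enters through its Lemma 6.2(b). Property (A2) is argued from the confidence bounds, by treating an area divided by $h^2$ as a bound on a number of pixels. If both properties are granted, the pigeonhole principle replaces the information gain analysis and again gives a constant.

**Proposition 5.1** (Bounded Individual Regret). *Consider a run in which some angles $\psi_t$ satisfy (A1) and (A2) for all $t$. Let $n$ be a positive integer with*

$$B\big(\beta_{n^3+1}^{1/2}(2\pi s+\sigma_\varepsilon)+1\big)<n,$$

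*which exists since $\beta_t=\mathcal O(\log t)$. Then every observable surface point is observed within $n^3$ rounds, and $R_{ind}(T)\le Nn^3$ for all $T$.*

*Proof.* Appendix A.4.

Some additional hypothesis is needed, because the model alone does not imply sublinear individual regret.

**Proposition 5.2** (Linear Individual Regret). *Let $d_{min}=2$, $d_{max}=8$, $d_{cam}=10$, $d_{DOF}=4$, $\alpha_{FOV}=120^\circ$ and $h=0.1$. Let $\mathcal A^{(U)}$ break ties by the smallest angle. There is $p>0$, independent of $\delta$, such that with probability at least $p$ we have $R_{ind}(T)\ge T$ for all $T$. This holds with or without conditioning on (S4).*

*Proof.* Appendix A.5.

Taking $\delta<p$ shows that the intermediate bound on $R_{ind}$ in the original proof can fail. Theorem 4.1 itself is unaffected, as our proof does not use that bound.

## 6 Conclusion

The sublinear regret theorem for active reconstruction holds because the object occupies boundedly many pixels and each is rewarded once.

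**Contributions.** We proved the theorem by a direct count, with a constant in place of the sublinear rate and for every algorithm. We extended it to unconditioned Gaussian surfaces. We also showed that the individual regret is bounded under (A1) and (A2) and can be linear without them.

**Future Work.** A guarantee that separates algorithms needs a finer measure, such as the number of views required to observe a given fraction of the surface. We do not bound this number for the three algorithms in the unrestricted model.

## Appendix A Proofs

### A.1 Theorem 5.1 (Bounded Regret)

*Proof.* For any poses and any $T\ge1$,

$$R(T)\overset{(1)}{\le}\Big(1-\frac1e\Big)F(\Theta_T^\star)\overset{(2)}{\le}\Big(1-\frac1e\Big)N\overset{(3)}{\le}\Big(1-\frac1e\Big)\Big(\frac{2d_{max}}h+2\Big)^2.$$

1. By (4.1) and $F(\theta_{1:T})\ge0$.
2. Since $o(\Theta_T^\star)\subseteq\mathcal S$.
3. By (S4), the curve lies in $[-d_{max},d_{max}]^2$. This square meets at most $2d_{max}/h+2$ columns of pixels and at most as many rows. Each pixel holds at most one surface point.

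For $T\ge3$, the rate $T^{\frac{2\nu+2}{4\nu+2}}\log(T)^{\frac{4\nu+1}{4\nu+2}}$ is at least $1$. Hence the bound of Theorem 4.1 holds on every run. ∎

### A.2 Corollary 5.1 (Convergence to Near-Optimality)

*Proof.* Choosing one pose for each point of $o(\mathcal C)$ shows that $F(\Theta_T^\star)=|o(\mathcal C)|$ for all $T\ge N$. For $t>N$, equation (4.1) thus gives $r(t)=-F(\theta_t\mid\theta_{1:t-1})\le0$. ∎

### A.3 Theorem 5.2 (Bounded Regret without Size Restriction)

Inequalities (1) and (2) of Appendix A.1 do not use (S4), so it suffices to bound $N$. We do so through the length $L$ of the curve.

*Proof.* **Proof Step 1.** Cut the curve into $\lfloor L/h\rfloor+1$ arcs of equal length. Each is shorter than $h$, so it meets at most two columns and two rows. Hence $N\le4+4L/h$.

**Proof Step 2.** Since $|\Gamma'|=\sqrt{f^2+f'^2}\le m+|f-m|+|f'|$, we have

$$L\le2\pi\big(m+(1+s)W\big),\qquad W=\frac1{2\pi(1+s)}\int_0^{2\pi}\Big(|f-m|+s\,\Big|\frac{f'}s\Big|\Big)\,d\varphi.$$

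By (2.2), $W$ is a weighted average of absolute values of standard normal variables. Jensen's inequality and Tonelli's theorem give

$$\mathbb E\big[e^{W^2/4}\big]\le\mathbb E\big[e^{Z^2/4}\big]=\sqrt2,\qquad Z\sim\mathcal N(0,1).$$

By Markov's inequality, $W\le2\sqrt{\log(2/\delta)}$ with probability at least $1-\delta$. This event depends only on $f$, and on it Step 1 gives the claim. ∎

### A.4 Proposition 5.1 (Bounded Individual Regret)

Since $G_t$ is a non-increasing sequence of non-negative integers, it suffices to find one early round with $G_t<1$.

*Proof.* Divide $[0,2\pi]$ into $n$ intervals of length $2\pi/n$. One of them contains $\psi_i$ for $n^2+1$ indices $i\le n^3+1$. Let $t$ be the largest of these indices.

By (A1), we may estimate $f(\psi_t)$ by averaging the measurements at the other $n^2$ angles. By (2.2) and the triangle inequality in $L^2$, the differences of function values contribute at most $2\pi s/n$ to the root mean squared error. The averaged noise contributes $\sigma_\varepsilon/n$. Therefore

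$$\sigma_{t-1}(\psi_t)\le\frac{2\pi s+\sigma_\varepsilon}n.$$

Since $n\le t\le n^3+1$, property (A2) gives

$$G_t\le\frac Bn\big(\beta_{n^3+1}^{1/2}(2\pi s+\sigma_\varepsilon)+1\big)<1.$$

So $G_t=0$, which means $o(\theta_{1:t-1})=o(\mathcal C)$. All terms of $R_{ind}$ from round $t$ onward vanish. There are at most $n^3$ earlier terms, each at most $N$. ∎

### A.5 Proposition 5.2 (Linear Individual Regret)

The idea is that an empty first view leaves the algorithm with no reason to move.

*Proof.* Here $m=5$. Let $E$ be the event that $|f(\varphi)-(5-2\cos\varphi)|<\frac12$ for all $\varphi$, and let $p=\Pr[E]$. On $E$ we have $2.5<f<7.5$. So (S4) holds on $E$, and conditioning on (S4) can only increase its probability.

**Proof Step 1** ($p>0$). Choose $J\ge1$ with

$$\mathbb E\Big[\sum_{|j|>J}\sqrt{\lambda_j}\,(|\xi_j|+|\eta_j|)\Big]\le\frac18.$$

By Markov's inequality, the part of (2.1) with $|j|>J$ has supremum norm below $\frac14$ with probability at least $\frac12$. The part with $|j|\le J$ is uniformly within $\frac14$ of $-2\cos\varphi$ on a nonempty open set of its Gaussian coefficients. The two parts are independent, so $p>0$.

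**Proof Step 2** (nothing is observed). On $E$, a point of the curve with $\cos\varphi\ge0$ has first coordinate at most $(5.5-2\cos\varphi)\cos\varphi\le3.5$. All other points have negative first coordinate. The camera at $(10,0)$ is thus at distance at least $6.5>d_{DOF}$ from the curve, and $o(0)=\emptyset$. Without data, $U_t$ is constant in $\theta$. By induction, $\theta_t=0$ for all $t$.

**Proof Step 3** (something is observable). Let $(x,y)$ be a surface point in the leftmost column met by the curve. On $E$ we have $f(\pi)>6.5$, so $x\le-6.5+h=-6.4$. The camera position $(-\sqrt{100-y^2},\,y)$ lies to the left of this point, at distance at most $3.6<d_{DOF}$.

The horizontal ray from the camera to the point makes an angle $\arcsin(|y|/10)\le\arcsin(0.75)<60^\circ$ with the viewing direction. It crosses only the point's own pixel and empty pixels further left. The point is therefore observed from this pose.

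On $E$, every round thus has $G_t\ge1$ and $F(\theta_t\mid\theta_{1:t-1})=0$, which gives $R_{ind}(T)\ge T$. ∎
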